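# The Helly Number of the Split Closure

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the 1970s, Doignon, Bell and Scarf proved that $2^n$ inequalities suffice to certify that an integer program in $n$ variables is infeasible. Later, Andersen, Cornuéjols and Li proved that the split closure of a system is determined by its bases. It follows that an empty split closure is always certified by $n(n+1)$ of the inequalities, and a finite optimal value over the split closure by $n^2$ of them. We show that both numbers are exact as soon as there are two integer variables, although with two integer variables infeasibility itself is certified by $4(n-1)$ inequalities. More generally, for $n\ge3$ and at least two integer variables, a certificate that uses $k\le n+1$ splits needs exactly $n+1+k(n-1)$ inequalities in the worst case. Finally, for $n\geq 9$ and at least $2\sqrt n$ integer variables, we construct systems with empty split closure in which every subsystem of fewer than $n^2-9n^{3/2}$ inequalities has an integer solution.

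## 1 Introduction

In the 1970s, Doignon [12], Bell [7] and Scarf [14] showed that a linear system in $n$ variables with no integer solution has a subsystem of at most $2^n$ inequalities with no integer solution. When only $p$ of the variables are integer, the exact bound is $2^p(n-p+1)$; see Hoffman [13] and Averkov and Weismantel [2]. Such bounds are called Helly numbers. Basu, Chen, Conforti and Jiang [5] relate them to the size of certificates in optimization.

Cook, Kannan and Schrijver [9] introduced the split closure, which lies between the linear relaxation and the mixed integer hull. Extending work of Balas and Perregaard [4], Andersen, Cornuéjols and Li [1] showed that it is described by cuts that each use at most $n$ of the original inequalities. Dash, Günlük and Raack [11] gave a short proof, and Dash, Günlük and Molinaro [10] showed that bases do not suffice for cross cuts.

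These results count the inequalities behind a single cut. A proof of infeasibility, or of a bound on an objective, combines several cuts. How many inequalities do these cuts need together? The result of [1] and Helly's theorem reduce a proof of infeasibility to $n+1$ bases, hence to $n(n+1)$ inequalities. One might expect that the bases can be chosen to overlap. In particular, the mixed integer Helly number suggests an answer linear in $n$ for fixed $p$. We show that no overlap can be guaranteed, even for $p=2$. We know of no earlier determination of this number for $p\ge2$.

We consider rational systems
$$Ax\le b,\qquad x\in\mathbb R^n,\qquad x_1,\dots,x_p\ \text{integer}.$$
The rows of $A$ are non-zero and indexed by $M$. Bounds on variables count as inequalities. For $S\subseteq M$, $P(S)$ is the polyhedron defined by the inequalities in $S$, and $P:=P(M)$. A point is *strictly feasible* for $S$ if it satisfies all these inequalities strictly.

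A *split* is an affine function $\varphi(x)=\pi^Tx-\pi_0$, where $(\pi,\pi_0)\in\mathbb Z^{n+1}$, the entries of $\pi$ have greatest common divisor one, and $\pi_l=0$ for $l>p$. We regard $\varphi$ and $1-\varphi$ as the same split. For a family $\Phi$ of splits, define
$$P(S)^\varphi:=\operatorname{conv}\{x\in P(S):\varphi(x)\le0\ \text{or}\ \varphi(x)\ge1\},\qquad C_\Phi(S):=P(S)\cap\bigcap_{\varphi\in\Phi}P(S)^\varphi .$$
When $\Phi$ contains all splits, $C_\Phi(S)$ is the *split closure* $SC(S)$. The divisor condition does not affect this set, since the strip of a non-primitive $\pi$ lies in the strip of a primitive one. We say that $\Phi$ *refutes* $S$ if $C_\Phi(S)=\emptyset$.

Let $h(n,p)$ be the least number such that $SC(M)=\emptyset$ always implies $SC(S)=\emptyset$ for some $S\subseteq M$ with $|S|\le h(n,p)$. Let $h^*(n,p)$ be the least number such that, whenever $\sup\{c^Tx:x\in SC(M)\}$ is finite, some $SC(S)$ with $|S|\le h^*(n,p)$ gives the same value.

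Our first result (Theorem 1) is that $h(n,p)=n(n+1)$ and $h^*(n,p)=n^2$ for $2\le p\le n$. Together with the known cases $p\le1$, it determines $h(n,p)$ completely:

| | $p=0$ | $p=1$ | $2\le p\le n$ |
|---|---|---|---|
| Mixed integer Helly number | $n+1$ | $2n$ | $2^p(n-p+1)$ |
| $h(n,p)$ | $n+1$ | $2n$ | $n(n+1)$ |

For $n\ge3$ and $p\ge2$ we prove a finer statement (Theorem 2): each of the first $n+1$ splits in a refutation raises the worst-case number of inequalities by exactly $n-1$.

Our second result (Theorem 3) concerns the weaker requirement that the subsystem have no mixed integer solution. For $p\ge2\sqrt n$, this lowers the bound $n(n+1)$ by at most $O(n^{3/2})$. In that range, stronger cuts or branching on the subsystem can only change a lower order term.

Section 2 gives the upper bounds. Section 3 describes a method for building minimal systems, and section 4 applies it with two integer variables. Section 5 treats subsystems with integer solutions, and section 6 concludes. The lemmas are proved in appendix A, and appendix B contains an example in the plane.

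## 2 Upper bounds from bases and from the number of splits

We use two published facts. First, $P^\varphi$ is a polyhedron [1, 9]. Second, let $\mathcal B$ be the family of sets of $\operatorname{rank}(A)$ linearly independent rows of $A$. Then, by [1, Theorem 1],
$$SC(M)=\bigcap_{B\in\mathcal B}SC(B).\tag{1}$$
Helly's theorem applied to (1) gives:

**Lemma 1** *For all $n$ and $p$, $h(n,p)\le n(n+1)$ and $h^*(n,p)\le n^2$.*

Fewer inequalities are needed when few splits are used. The proof counts basic variables in Balas' description of disjunctive cuts [3], as is done for one disjunction in [1, 4].

**Lemma 2** *If $k\ge0$ splits refute $M$, they refute a subsystem of at most $n+1+(n-1)\min\{k,n+1\}$ inequalities.*

For $k\le1$ this is easily seen to be tight. For $k=0$, take $x\ge0$ and $\sum_l x_l\le-1$. For $k=1$, let $f_1:=1-x_2-\dots-x_n$ and $f_l:=x_l$ for $l\ge2$, and take
$$f_l\le x_1,\qquad f_l\le1-x_1\qquad(l=1,\dots,n).\tag{2}$$
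Summing gives $1/n\le x_1\le1-1/n$, so the split $x_1$ refutes (2). In both examples, every proper subsystem has a solution in $\mathbb Z^n$. For (2), set the $f_l$ of a deleted inequality to one, set the others to zero, and choose $x_1\in\{0,1\}$ accordingly.

If $p=1$ and $P$ has no mixed integer point, then one split refutes $M$. This recovers $h(n,1)=2n$.

## 3 Critical configurations and minimal systems

A lower bound requires points that survive all splits, and that still do so after a perturbation. We say that a system *protects* a point $x$ from a split $\varphi$ if $x$ is a convex combination of strictly feasible points, each with $\varphi<0$ or $\varphi>1$. This holds, in particular, if $x$ lies on a segment with strictly feasible ends $u,v$ such that $\varphi(u)=0$ and $\varphi(v)=1$, because the segment can be prolonged slightly.

**Lemma 3** *Suppose that $x$ is strictly feasible for a system and is protected from every split in $\Phi$. Then the same holds after any sufficiently small change of $x$ and of the coefficients of the system.*

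Let $k\ge2$. Consider the following rational data: a point $x^*$ and, for $j=1,\dots,k$, a split $\varphi_j\in\Phi$, an affine function $g_j$, numbers $\alpha_j,\beta_j>0$, and points $u_j,v_j$. They define $k$ pairs of inequalities
$$g_j-\alpha_j\varphi_j\le0,\qquad g_j-\beta_j(1-\varphi_j)\le0\qquad(j=1,\dots,k).\tag{3}$$
The $j$th pair and the split $\varphi_j$ yield the cut $g_j\le0$. We call the data a *critical configuration of size $k$ for $\Phi$* if the following hold.

**(C1)** For each $j$, $x^*$ lies strictly between $u_j$ and $v_j$, and
$$g_j(u_j)=g_j(v_j)=0,\qquad\varphi_j(u_j)=0,\qquad\varphi_j(v_j)=1.$$
Moreover, $u_j$ and $v_j$ strictly satisfy all pairs in (3) other than the $j$th.

**(C2)** Up to scaling, there is exactly one linear relation $\sum_j\lambda_jg_j=0$, and its coefficients are all positive.

**(C3)** System (3) protects $x^*$ from every split in $\Phi\setminus\{\varphi_1,\dots,\varphi_k\}$.

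By (C1), $x^*$ is strictly feasible for (3). The key step is to replace each inequality of (3) by a group of nearly parallel ones, none of which can be spared.

**Lemma 4** *Given a critical configuration of size $k$ for $\Phi$, there is a rational system $M$ of $n+1+k(n-1)$ inequalities, partitioned into sets $M_1,\dots,M_k$, with the following properties.*

*(i) Each inequality of the $j$th pair in (3) is an average of inequalities in $M_j$.*

*(ii) $x^*$ is strictly feasible for $M$ and belongs to $C_\Phi(M)$.*

*(iii) For each $i\in M$, there is a point $x^i$ that is strictly feasible for $M\setminus\{i\}$, is protected by $M\setminus\{i\}$ from every split in $\Phi$, and satisfies $g_j(x^i)<0$ whenever $i\notin M_j$.*

Decrease every right-hand side of $M$ by a small rational $\epsilon>0$. By (i), the splits $\varphi_j$ now give the cuts $g_j\le-\epsilon$, which are inconsistent by (C2). By Lemma 3, the points $x^i$ remain strictly feasible and protected.

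Alternatively, suppose $k=n+1$ and leave the right-hand sides unchanged. Some $M_j$ has at most $n$ elements. Let $M':=M\setminus M_j$ and maximize $-g_j$, which is a positive combination of the other $g_l$. By (i) and (ii), the maximum over $C_\Phi(M')$ is zero and is attained at $x^*$. By (iii), deleting any inequality of $M'$ admits a point with positive value. We have shown:

**Corollary 1** *Suppose that there is a critical configuration of size $k$ for $\Phi$.*

*(i) There is a system $M$ of $n+1+k(n-1)$ inequalities, refuted by $k$ splits of $\Phi$, such that each $C_\Phi(M\setminus\{i\})$ contains a strictly feasible point of $M\setminus\{i\}$.*

*(ii) If $k=n+1$, there are a system $M'$ of at least $n^2$ inequalities and a linear objective whose maximum over $C_\Phi(M')$ is attained at a strictly feasible point. Each $C_\Phi(M'\setminus\{i\})$ contains a strictly feasible point of $M'\setminus\{i\}$ with larger value.*

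As a first application, let $\Phi=\{x_1,\dots,x_p\}$, so that $C_\Phi$ is the lift-and-project closure. Let $e_j$ denote the $j$th unit vector, and take
$$x^*=(\tfrac12,\dots,\tfrac12),\qquad\varphi_j=x_j,\qquad u_j=x^*-\tfrac12e_j,\qquad v_j=x^*+\tfrac12e_j,\qquad\alpha_j=\beta_j=2.$$
For $p\ge3$, let $g_j=x_{j+1}-x_{j+2}$, with indices modulo $p$. For $p=2<n$, let $g_1=-g_2=x_3-\frac12$. Conditions (C1) and (C2) are immediate, and (C3) is vacuous.

**Corollary 2** *For $n\ge3$ and $2\le p\le n$, an empty lift-and-project closure is always certified by at most $n+1+p(n-1)$ inequalities, and this number is best possible.*

## 4 Exact bounds for the split closure

In this section we prove the following two theorems.

**Theorem 1** *For $2\le p\le n$,*
$$h(n,p)=n(n+1)\qquad\text{and}\qquad h^*(n,p)=n^2 .$$

**Theorem 2** *Let $n\ge3$, $2\le p\le n$ and $0\le k\le n+1$. There is a system of $n+1+k(n-1)$ inequalities that is refuted by $k$ splits, and all of whose proper subsystems have a non-empty split closure.*

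Thus Lemma 2 is exact in this range, even if the subsystem may use all splits.

The difficulty is condition (C3). We need up to $n+1$ splits in only two variables to give cuts through $x^*$, while $x^*$ is protected from every other split. We use the splits $x_1+(j-1)x_2$ at a point with $x_1=\frac12$ and $x_2$ small. This choice, and the use of slacks that are perfect squares, also appear in the construction by Bhardwaj and Narayanan [8] of split closures with many facets. There, all the cuts in the family come from one basis. Here, each cut must have its own inequalities.

Let $n\ge3$ and $2\le k\le n+1$. Define
$$\delta:=\frac1{10n},\qquad x^*:=(\tfrac12,\delta,0,\dots,0),\qquad\xi:=x_1-\tfrac12,\qquad\eta:=x_2-\delta,\qquad z:=x_3 .$$
Let $y_j:=0$ for $j\le3$ and $y_j:=x_j$ for $j\ge4$. Let $m_1:=(k-2)/(5n)$ and $m_j:=-n$ for $j\ge2$. For $j=1,\dots,k-1$, define
$$
\begin{aligned}
t_j&:=\tfrac12+(j-1)\delta, &\qquad \varphi_j&:=x_1+(j-1)x_2,\\
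g_j&:=z-t_j\xi+m_j\eta+y_j, & (\alpha_j,\beta_j)&:=(t_j,1-t_j).
\end{aligned}\tag{4}
$$
In the plane $\Pi:=\{x:\eta=0,\ x_l=0\text{ for }l\ge4\}$, with coordinates $(\xi,z)$, consider the points
$$u(t):=(-t,\,-t^2),\qquad v(t):=(1-t,\ t(1-t))\qquad(0\le t\le1),$$
and put $u_j:=u(t_j)$ and $v_j:=v(t_j)$. For the last index, define
$$\varphi_k:=x_2,\qquad g_k:=-5n^2g_1-\sum_{j=2}^{k-1}g_j,\qquad u_k:=(\tfrac12,0,0,\dots,0),\qquad v_k:=(\tfrac12,1,0,\dots,0).\tag{5}$$
Finally, choose an integer $\alpha_k=\beta_k$ such that $\alpha_k\delta>|g_k|$ at all the points $u(t)$ and $v(t)$.

**Lemma 5** *These data form a critical configuration of size $k$ for the family of all splits in $x_1$ and $x_2$.*

Further integer variables can be made harmless by scaling.

**Lemma 6** *Suppose that a system has property (i) or (ii) of Corollary 1 for the family of all splits in $x_1,x_2$. After rescaling $x_3,\dots,x_n$, it has the same property for the family of all splits in $x_1,\dots,x_p$, for any $2\le p\le n$.*

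Theorem 2 follows from Lemma 5, Corollary 1(i) and Lemma 6 when $k\ge2$, and from the examples in section 2 when $k\le1$. For $n\ge3$, the case $k=n+1$ of both parts of Corollary 1 gives $h(n,p)\ge n(n+1)$ and $h^*(n,p)\ge n^2$. Appendix B gives the same bounds for $n=2$. With Lemma 1, this proves Theorem 1.

For $p=2$, the quadratic growth is confined to the first round of cuts. If $P$ has no mixed integer point, neither does some $P(S)$ with $|S|\le4(n-1)$, by [2, Theorem 1.1]. Every rational polyhedron in the plane has split rank at most two (see [6]), so the projection of $P(S)$ onto $(x_1,x_2)$ has an empty second split closure. The split closure of a polyhedron projects into the split closure of its projection. Hence $P(S)$ also has an empty second split closure. Two rounds therefore need at most $4(n-1)$ inequalities, whereas one round may need $n(n+1)$.

## 5 Subsystems with integer solutions

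Suppose again that $SC(M)=\emptyset$, but ask only for a subsystem with no mixed integer solution. With many integer variables, a quadratic lower bound is easy. The system
$$x_j\ge y_i\ \ (j\le p,\ i\le n-p),\qquad\sum_iy_i\ge1,\qquad\sum_jx_j\le p-1$$
has the split cuts $x_j\ge1$, and deleting any inequality $x_j\ge y_i$ admits a 0-1 solution. This gives at most $n^2/4$ necessary inequalities. The next theorem matches the leading term of Lemma 1.

**Theorem 3** *Let $n\ge9$ and $2\sqrt n\le p\le n$. There is a system with empty split closure in which every subsystem of fewer than $n^2-9n^{3/2}$ inequalities has a solution in $\mathbb Z^n$.*

The construction forms $q^2$ splits from $2q$ integer variables, and each cut uses almost all the other variables. Let $q\ge2$. The variables are $x_j$, $y_i$ and $z_{ij}$ for $1\le i,j\le q$, and at least the $x_j$ and $y_i$ are integer. Define
$$\varphi_{ij}:=1-x_j+y_i,\qquad R_j:=\{(i',j'):j'\ne j\},\qquad D:=q(q-1),\qquad Z_j:=\sum_{\ell\in R_j}z_\ell ,$$
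so that $|R_j|=D$. Let $K_i:=(D+2)(D+1)^{i-1}$, $W_{q+1}:=1$ and $W_i:=K_iW_{i+1}$. For a large positive integer $L$, consider the system
$$\sum_{i,j}z_{ij}\le-1,\tag{6}$$
$$z_{ij}\ge W_i(\varphi_{ij}-1)\qquad\text{for all }i,j,\tag{7}$$
$$z_{ij}+K_i(Z_j-Dz_\ell)\ge-L\varphi_{ij}\qquad\text{for all }i,j\text{ and }\ell\in R_j.\tag{8}$$
Averaging (8) over $\ell$ gives $z_{ij}\ge-L\varphi_{ij}$. Together with (7), this shows that $z_{ij}\ge0$ is a split cut. These cuts contradict (6), so the split closure is empty.

**Lemma 7** *If $L$ is large enough, deleting any one inequality (8) leaves a system with a solution in which all variables are integer.*

There are $q^3(q-1)$ inequalities (8). Take $q:=\lfloor\sqrt{n+1}\rfloor-1$. Then $q\ge2$, $q^2+2q\le n$ and $\sqrt n-2<q<\sqrt n$. Add unused variables to reach dimension $n$. Theorem 3 follows from
$$q^3(q-1)\ge(\sqrt n-2)^3(\sqrt n-3)\ge n^2-9n^{3/2}.$$

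## 6 Conclusion

The decomposition of the split closure into bases gives certificates with $n(n+1)$ inequalities for emptiness and $n^2$ for a finite optimal value. We have shown that neither number can be reduced once there are two integer variables. For $n\ge3$, we have also found the exact size of a certificate of emptiness in terms of the number of splits it uses.

Theorem 3 is tight only in its leading term. We have not determined how many inequalities are needed, for given $n$ and $p$, to exclude all mixed integer points when the split closure is empty. The mixed integer Helly number shows that a quadratic lower bound requires $p\ge\log_2n-O(1)$, while our construction uses about $2\sqrt n$ integer variables.

## A Proofs

**Proof of Lemma 1:**

If $SC(M)=\emptyset$, then by (1) and Helly's theorem at most $n+1$ of the convex sets $SC(B)$ have an empty intersection. Let $S$ be the union of these sets $B$. Then $|S|\le n(n+1)$, and $SC(S)=\emptyset$ because $SC(S)\subseteq SC(B)$ for $B\subseteq S$.

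Suppose that $\zeta:=\sup\{c^Tx:x\in SC(M)\}$ is finite. Apply Helly's theorem to the sets $SC(B)$ and the set $\{x:c^Tx>\zeta\}$. Since $SC(M)\neq\emptyset$, a subfamily with empty intersection must include the last set. Hence at most $n$ sets $SC(B)$ imply $c^Tx\le\zeta$, and we take the union of these sets $B$. □

**Proof of Lemma 2:**

Discard splits until $\varphi_1,\dots,\varphi_k$ is a minimal family that refutes $M$. If $k=0$, the claim is Helly's theorem. Otherwise $P\ne\emptyset$, and Helly's theorem applied to the sets $P^{\varphi_j}$ gives $k\le n+1$.

Let $\mathcal C$ be the cone of affine functions that are non-negative on $P$. By Farkas' lemma, it is generated by the constant $1$ and the slack functions of the inequalities in $M$. Since the polyhedra $P^{\varphi_j}$ have no common point, there are affine functions $f_j$, non-negative on $P^{\varphi_j}$, with $\sum_jf_j=-1$. We claim that there are $\alpha_j,\beta_j\ge0$ with
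$$f_j+\alpha_j\varphi_j\in\mathcal C,\qquad f_j+\beta_j(1-\varphi_j)\in\mathcal C .$$

If $P$ meets $\{\varphi_j\le0\}$, Farkas' lemma gives $\alpha_j$. If $P$ meets $\{\varphi_j\ge1\}$, it gives $\beta_j$. Suppose that $P$ misses $\{\varphi_j\le0\}$. Then $\varphi_j$ has a positive minimum on $P$, so a large $\alpha_j$ works provided that $f_j$ is bounded below on $P$. If $P$ meets the other side, then $f_j\ge\beta_j(\varphi_j-1)\ge-\beta_j$ on $P$. If it does not, then $k=1$ and $f_j=-1$. The argument for $\beta_j$ is symmetric, and the claim follows.

Therefore the equations
$$\sigma_j-\alpha_j\varphi_j=\sigma'_j-\beta_j(1-\varphi_j)\quad(j=1,\dots,k),\qquad\sum_j(\sigma_j-\alpha_j\varphi_j)=-1$$
have a solution with $\sigma_j,\sigma_j'\in\mathcal C$ and $\alpha_j,\beta_j\ge0$. Express $\sigma_j$ and $\sigma'_j$ in the generators of $\mathcal C$. This gives $(k+1)(n+1)$ linear equations in non-negative unknowns, so some solution has at most that many positive entries.

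Let $S$ index the slack functions used in this solution. The function $\sigma_j-\alpha_j\varphi_j$ is non-negative on $P(S)^{\varphi_j}$, so the splits refute $S$. If $\alpha_j=0$ or $\beta_j=0$, this function is non-negative on all of $P$, and $\varphi_j$ could be discarded. Hence all $2k$ of these numbers are positive, and
$$|S|\le(k+1)(n+1)-2k=n+1+k(n-1).\qquad\square$$

**Proof of Lemma 3:**

Choose $\rho>0$ such that the closed ball of radius $2\rho$ about $x$ is strictly feasible. It remains so after small changes of the coefficients. Let $\|x'-x\|\le\rho$.

If $\varphi(x')\notin[0,1]$, then $x'$ is protected from $\varphi$. If $\varphi(x')\in[0,1]$ and $\|\pi\|>1/\rho$, the two points $x'\pm\rho\pi/\|\pi\|$ show that $x'$ is protected.

Only finitely many splits have $\|\pi\|\le1/\rho$ and take a value in $[0,1]$ within distance $\rho$ of $x$. For each of these that is in $\Phi$, fix a convex combination that protects $x$, and translate its points by $x'-x$. Finitely many strict inequalities are involved, and they persist under sufficiently small changes. □

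**Proof of Lemma 4:**

Let $\pi^j$ and $\gamma^j$ be the gradients of $\varphi_j$ and $g_j$. Then $(\pi^j)^T(v_j-u_j)=1$ and $(\gamma^j)^T(v_j-u_j)=0$. Every $g_j$ vanishes at $x^*$, so the $\gamma^j$ satisfy the same linear relations as the $g_j$. By (C2) and $k\ge2$, we have $\gamma^j\ne0$. Hence $\gamma^j$ and $\pi^j$ are linearly independent.

We call $u_j$ and $v_j$ *endpoints*. By (C1), exactly one inequality of (3) is tight at each endpoint, and each inequality is tight at exactly one endpoint.

*Step 1: moving the segments.* Let $T$ be the vector space of tuples $(d,r_1,s_1,\dots,r_k,s_k)$ of vectors in $\mathbb R^n$ such that, for every $j$,
$$(\pi^j)^Tr_j=(\pi^j)^Ts_j=0,\qquad d=r_j+s_j+\big((\pi^j)^Td\big)(v_j-u_j).$$
The vector $d$ and the vectors $r_j\perp\pi^j$ can be chosen freely, and they determine the $s_j$. Thus $\dim T=n+k(n-1)$. For a small element of $T$, put $\tau_j:=\varphi_j(x^*+d)\in(0,1)$ and
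$$u_j':=u_j+\frac{r_j}{1-\tau_j},\qquad v_j':=v_j+\frac{s_j}{\tau_j}.$$
Then
$$x^*+d=(1-\tau_j)u_j'+\tau_jv_j',\qquad\varphi_j(u_j')=0,\qquad\varphi_j(v_j')=1.\tag{9}$$

*Step 2: linear forms on $T$.* For $a\in\mathbb R^n$, say that the form $a^Tr_j$ is *attached* to $u_j$, and that $a^Ts_j$ is attached to $v_j$.

The attached forms span the dual space $T^*$. Indeed, if all $r_j$ and $s_j$ vanish, then $d$ is a multiple of both $v_1-u_1$ and $v_2-u_2$. These two segments pass through the interior point $x^*$ of the polyhedron (3) and end on its boundary. If they were parallel they would coincide, contrary to (C1). Hence $d=0$.

The gradients of the inequalities (3), attached to the endpoints where they are tight, give the $2k$ forms $(\gamma^j)^Tr_j$ and $(\gamma^j)^Ts_j$. Consider a relation
$$\sum_j\big(\mu_j(\gamma^j)^Tr_j+\nu_j(\gamma^j)^Ts_j\big)=0\quad\text{on }T.$$
Take $d=0$ and $s_j=-r_j$ with $(\gamma^j)^Tr_j\ne0$, with all other components zero. This gives $\mu_j=\nu_j$. Since $(\gamma^j)^T(r_j+s_j)=(\gamma^j)^Td$, the relation is then equivalent to $\sum_j\mu_j\gamma^j=0$. By (C2), the $2k$ forms have exactly one relation up to scaling, and its coefficients are positive. In particular, they have rank $2k-1$.

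Choose $\dim T-(2k-1)$ further attached forms, given by rational vectors, that together with these span $T^*$.

*Step 3: the system $M$.* Let $w$ be an endpoint, and let $f(x)\le0$ be the inequality of (3) that is tight at $w$. Let $a_1,\dots,a_\ell$ be the vectors of the further forms attached to $w$, where $\ell\ge0$, and put $a_0:=-(a_1+\dots+a_\ell)$. For a small rational $\theta>0$, replace $f(x)\le0$ by the group
$$f(x)+\theta\,a_l^T(x-w)\le0\qquad(l=0,\dots,\ell).$$
Let $M_j$ consist of the groups of $u_j$ and $v_j$. Then $|M|=\dim T+1$, and (i) holds.

For small $\theta$, each endpoint satisfies its own group with equality and all other groups strictly. Apply Lemma 3 to (3), with each inequality repeated as often as its group has members. It shows that $x^*$ is strictly feasible for $M$ and protected from $\Phi\setminus\{\varphi_1,\dots,\varphi_k\}$. Since $u_j,v_j\in P(M)$, we also have $x^*\in P(M)^{\varphi_j}$. This proves (ii).

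*Step 4: deleting an inequality.* Attach the gradient of each inequality of $M$ to the endpoint of its group. The resulting $\dim T+1$ forms span $T^*$, because averages and differences within groups recover all the forms chosen in Step 2. They also satisfy a relation with all coefficients positive. Hence any $\dim T$ of them are linearly independent.

Given $i\in M$, we can therefore choose an element of $T$ on which all these forms, except that of $i$, are negative. Scale it to be small, and put $x^i:=x^*+d$. Each point $u_j'$ or $v_j'$ strictly satisfies the remaining inequalities of its own group, by the choice of signs. It strictly satisfies the other groups by continuity.

By (9), $x^i$ is strictly feasible for $M\setminus\{i\}$ and is protected from $\varphi_1,\dots,\varphi_k$. By Lemma 3, it is protected from the other splits of $\Phi$ as well. Finally, if $i\notin M_j$, averaging the two groups of $M_j$ gives $g_j(u_j')<0$ and $g_j(v_j')<0$. Hence $g_j(x^i)<0$. □

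**Proof of Lemma 5:**

Note that $\frac12\le t_j<\frac35$ and $0\le m_1<\frac15$.

*Condition (C1).* Let $j<k$. On $\Pi$ we have $\varphi_j=t_j+\xi$ and $g_j=z-t_j\xi$. The slacks of the $j$th pair in (3) are as follows.

| | $t_j\varphi_j-g_j$ | $(1-t_j)(1-\varphi_j)-g_j$ |
|---|---|---|
| at $u(t)$ | $(t-t_j)^2$ | $(1-t_j)(1-t_j+t)-t(t_j-t)$ |
| at $v(t)$ | $t_j(t_j+1-t)-(1-t)(t-t_j)$ | $(t-t_j)^2$ |

For $0\le t\le1$, the upper right entry is at least $(1-t_j)^2-t_j^2/4>0$. The lower left entry is at least $t_j^2-(1-t_j)^2/4>0$. The $k$th pair is strict at $u(t)$ and $v(t)$ by the choice of $\alpha_k$. Also, $x^*=(1-t)u(t)+t\,v(t)$. This proves (C1) for $j<k$, and shows that
$$u(t)\text{ and }v(t)\text{ are strictly feasible for all }t\in[0,1]\setminus\{t_1,\dots,t_{k-1}\}.\tag{10}$$

The segment from $u_k$ to $v_k$ passes through $x^*$, and only $\eta$ varies on it. The coefficient of $\eta$ in $g_k$ is $-5n^2m_1+n(k-2)=0$, so $g_k$ vanishes on this segment. It remains to check the pairs $j<k$ at its ends.

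At $u_k$ we have $\varphi_j=\frac12$ and
$$g_j=-m_j\delta\le\tfrac1{10}<\tfrac12\min\{t_j,1-t_j\}.$$
At $v_k$ we have $\varphi_j=j-\frac12$. For $j=1$, we have $g_1<\frac15$, while $\alpha_1\varphi_1=\beta_1(1-\varphi_1)=\frac14$. For $2\le j<k$, we have
$$g_j=-n(1-\delta)<-\tfrac n2<(1-t_j)(\tfrac32-j)<0<t_j\varphi_j .$$
Thus all these inequalities are strict.

*Condition (C2).* By (5), it suffices to show that $g_1,\dots,g_{k-1}$ are linearly independent. Each $g_j$ with $4\le j<k$ contains a variable that the others do not. In the coordinates $(z,\xi,\eta)$, the remaining ones are among
$$(1,-t_1,m_1),\qquad(1,-t_2,-n),\qquad(1,-t_3,-n),$$
with $t_j$ as in (4). These vectors are independent because $t_2\ne t_3$ and $m_1\ne-n$.

*Condition (C3).* Let $\varphi=\pi_1x_1+\pi_2x_2-\pi_0$ be a split other than $\varphi_1,\dots,\varphi_k$. Replacing $\varphi$ by $1-\varphi$ if necessary, assume $\pi_1\ge0$. Put $t:=\varphi(x^*)$. If $t\notin[0,1]$, there is nothing to prove. Otherwise $\pi_1\ne0$, since $\varphi$ is not the split $x_2$. On $\Pi$ we have $\varphi=t+\pi_1\xi$.

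*Case 1: $\pi_1\ge2$.* Choose $t'\notin\{t_1,\dots,t_{k-1}\}$ with $t/\pi_1<t'<1-(1-t)/\pi_1$. Then $\varphi(u(t'))<0$ and $\varphi(v(t'))>1$, so $x^*$ is protected by (10).

*Case 2: $\pi_1=1$ and $t\notin\{t_1,\dots,t_{k-1}\}$.* Then $\varphi(u(t))=0$ and $\varphi(v(t))=1$, and (10) applies again.

*Case 3: $\pi_1=1$ and $t=t_j$ for some $j<k$.* Then $\varphi=\varphi_j+\kappa\eta$ with $\kappa\ne0$. The gradients of $\varphi$, $\varphi_j$ and $g_j$ are therefore linearly independent. Choose a direction $e$ along which $\varphi$ and $g_j$ are constant and $\varphi_j$ increases. For small $s>0$, the points
$$u_j+\frac{s}{1-t}\,e,\qquad v_j-\frac st\,e$$
have $g_j=0$ and $0<\varphi_j<1$. They strictly satisfy the $j$th pair, and by continuity all the other pairs. The values of $\varphi$ at these points are $0$ and $1$, and $x^*$ lies between them. Hence $x^*$ is protected. □

**Proof of Lemma 6:**

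Each property involves finitely many points $w$, each strictly feasible for a given subsystem. Stretch the coordinates $x_3,\dots,x_n$ by a large integer factor, transforming the system, the points and the objective together. For a large enough factor, $w\pm e_l$ is feasible for the subsystem of $w$, for every $w$ and every $l\ge3$.

Splits in $x_1,x_2$ are unaffected. Any other split has $|\pi_l|\ge1$ for some $l\ge3$. If $0<\varphi(w)<1$, then both points $w\pm e_l$ satisfy its disjunction, and $w$ is their midpoint. Thus the additional splits remove none of the points $w$. The refutation in (i), and the bound on the objective in (ii), remain valid when splits are added. □

**Proof of Lemma 7:**

Suppose that the inequality (8) with indices $i,j,\ell$ is deleted. Put $x=e_j$. Put $y_{i'}=1$ for $i'>i$, and $y_{i'}=0$ otherwise. Then
$$\varphi_{i'j'}=\begin{cases}0&\text{if }j'=j\text{ and }i'\le i,\\2&\text{if }j'\ne j\text{ and }i'>i,\\1&\text{otherwise.}\end{cases}$$
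Let $\tau:=W_{i+1}\ge1$. Put $z_\ell=2\tau$, and $z_{\ell'}=\tau$ for $\ell'\in R_j\setminus\{\ell\}$. The remaining variables are
$$z_{i'j}=DK_{i'}\tau\ \ (i'<i),\qquad z_{ij}=-K_i\tau,\qquad z_{i'j}=0\ \ (i'>i).$$
This point is integer, and $z_{ij}$ is its only negative coordinate.

Since $K_i=D+2+D\sum_{i'<i}K_{i'}$, the sum of all the $z$-variables is $-\tau$. Hence (6) holds.

Inequality (7) holds with equality for $(i,j)$, because $K_i\tau=W_i$. For any other pair with $\varphi_{i'j'}\le1$, its right-hand side is non-positive. If $\varphi_{i'j'}=2$, then $z_{i'j'}\ge\tau=W_{i+1}\ge W_{i'}$.

Now consider the inequalities (8) with $\varphi_{i'j'}=0$, so that $j'=j$ and $i'\le i$. The quantity $Z_j-Dz_{\ell'}$ equals $\tau$ for $\ell'\ne\ell$, and equals $-(D-1)\tau$ for $\ell'=\ell$. If $i'<i$, the left-hand side is therefore at least $K_{i'}\tau>0$. If $i'=i$ and $\ell'\ne\ell$, it is zero. The only other case is the deleted inequality.

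In every other inequality (8), the right-hand side is at most $-L$. The points constructed are finite in number and do not depend on $L$. Hence one large value of $L$ works for all of them. □

## B Example in the plane

Let $n=p=2$, and consider the six inequalities
$$
\begin{array}{ll}
\text{(a)}\ \ x_2-\frac25\le13x_1, &\qquad\text{(a}'\text{)}\ \ x_1-\frac25\le13x_2,\\[2pt]
\text{(b)}\ \ x_2-\frac25\le7(1-x_1), &\qquad\text{(b}'\text{)}\ \ x_1-\frac25\le7(1-x_2),\\[2pt]
\text{(c)}\ \ x_1+2x_2\ge\frac1{35}, &\qquad\text{(c}'\text{)}\ \ 2x_1+x_2\ge\frac1{35}.
\end{array}
$$
The split $x_1$ gives $x_2\le\frac25$ from (a) and (b). Likewise, the split $x_2$ gives $x_1\le\frac25$. Inequalities (c) and (c′) imply $x_1+x_2>0$, which gives the cut $x_1+x_2\ge1$. Hence the split closure is empty.

By symmetry, it suffices to consider deleting (a), (b) or (c). Without (a), the integer point $(0,1)$ is feasible. We show that the split closure contains $w=(\frac25,\frac35)$ without (b), and $w=(\frac25,\frac25)$ without (c).

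The rectangle $[\frac1{15},\frac{11}{15}]\times[\frac1{15},\frac{14}{15}]$ satisfies all six inequalities, and it contains $w+[-\frac13,\frac13]^2$ for both points $w$. If $|\pi_1|+|\pi_2|\ge3$ and $0<\varphi(w)<1$, two opposite corners of this square satisfy the disjunction. So only the directions $x_1$, $x_2$ and $x_1\pm x_2$ remain.

In each case, one of $x_1\pm x_2$ is integer at $w$. For the other three directions, the table gives two points that are feasible after the deletion, lie on the two boundary lines of the split containing $w$, and have $w$ between them.

| Deleted | Split | First point | Second point |
|---|---|---|---|
| (b) | $x_1$ | $(0,\frac25)$ | $(1,\frac9{10})$ |
| (b) | $x_2$ | $(\frac25,0)$ | $(\frac25,1)$ |
| (b) | $x_2-x_1$ | $(\frac{39}{80},\frac{39}{80})$ | $(\frac1{20},\frac{21}{20})$ |
| (c) | $x_1$ | $(0,\frac25)$ | $(1,\frac25)$ |
| (c) | $x_2$ | $(\frac25,0)$ | $(\frac25,1)$ |
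| (c) | $x_1+x_2$ | $(\frac1{35},-\frac1{35})$ | $(\frac{69}{140},\frac{71}{140})$ |

This proves $h(2,2)\ge6$.

Finally, keep only (a), (b), (a′) and (b′). The maximum of $x_1+x_2$ over the split closure is $\frac45$, attained at $(\frac25,\frac25)$. After any one of the four is deleted, the points above and their mirror images show that the split closure contains a point with $x_1+x_2=1$. Hence $h^*(2,2)\ge4$.
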